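# MINIMAX RATES FOR BANDED KRONECKER SPARSE PRECISION MATRICES UNDER COORDINATEWISE TAIL CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider a precision matrix that is the Kronecker product of a $J\times J$ matrix with a band of varying width and a sparse $K\times K$ matrix, both with eigenvalues in a known fixed interval. From $n\ge3$ independent observations, we determine the minimax Frobenius risk up to constants, both when only the individual entries are sub-Gaussian and when the data are normal. No relation among $n$, $J$ and $K$ is imposed, and the bandwidths may be unknown and unbounded. For bounded bandwidths and $O(K)$ nonzero entries in the sparse factor, the squared errors in the two cases are $O(JK\log K/n)$ and $O\{(J+K\log K)/n\}$. This sharpens the main theorem of Liang, Ma and Ma and removes its growth conditions. Two new effects appear without normality. Under a common bandwidth $D$, the average row of the Cholesky factor has minimax risk of order $\min(1,D/n)$, but a prescribed row of full bandwidth has minimax risk of order $\min(1,D\log D/n)$. If the band of the Cholesky factor may widen abruptly, a logarithm also enters the Frobenius risk. For $n\ge D^4$, we determine that risk up to a factor of order at most $\log\log D$.

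*Key words and phrases:* Adaptive banding; Cholesky factor; Kronecker product; Minimax lower bound; Oracle inequality.

## 1. Introduction

A longitudinal study that records $K$ outcomes at $J$ times yields a $K\times J$ matrix for each subject. The precision matrix of these $m=KJ$ measurements is usually too large to estimate without structure. A natural model writes it as $\Sigma^{-1}=R^{-1}\otimes W^{-1}$. The temporal factor $R^{-1}=L^{\rm T}L$ has a lower triangular Cholesky factor $L$ whose rows have individual bandwidths, and the outcome factor $W^{-1}$ is sparse. We ask how accurately this model can be estimated, particularly when the data are not normal.

For vector observations, each structure has its own literature. Rothman et al. (2008) analyze the lasso-penalized likelihood for sparse precision matrices. For normal vectors with row-specific bandwidths, Yu and Bien (2017) study a nested group lasso, and Verzelen (2010) proves an oracle inequality without a logarithmic factor. Liu and Ren (2020) obtain minimax rates for bandable Cholesky factors when all linear combinations of the variables are sub-Gaussian.

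For Kronecker precision matrices, the theory mostly concerns normal data. With two sparse factors, the Frobenius bounds of Leng and Tang (2012), Zhou (2014) and Lyu et al. (2020) contain a logarithm of the dimension for each factor. Sun and Khare (2025) identify gaps in earlier arguments about local minimizers and prove a rate of this form for a constrained one. Franks et al. (2021) and He and Cheng (2026) treat unstructured factors, and Zhan and Katzfuss (2026) treat Cholesky factors with prescribed sparsity patterns.

The closest work is Liang, Ma and Ma (in press), who introduced the banded Kronecker sparse model and the BKS estimator. Their Theorem 2 assumes bounded bandwidths and $O(K)$ nonzero entries in $W^{-1}$. It gives rates in probability for some local minimizer of a biconvex criterion, and it covers data for which only the individual entries are sub-Gaussian. Table 1 compares these rates with ours, which hold in expectation for a different, explicitly defined estimator.

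**Table 1.** Orders of the squared errors for bounded bandwidths and $O(K)$ nonzero entries in $W^{-1}$. See Remark 1 for the normalization of the factors.

| Data | Result | $W^{-1}$ | Row of $L$ | $\Sigma^{-1}$ | Requirement |
|---|---|---|---|---|---|
| Sub-Gaussian entries | Liang et al. | $K\log m/n$ | $\log m/n$ | $m\log m/n$ | $(K+J)\log m=o(n)$ |
| Sub-Gaussian entries | This paper | $K\log K/n$ | $1/n$ | $m\log K/n$ | $n\ge3$ |
| Normal | Liang et al. | $K\log K/(nJ)$ | $\log J/(nK)$ | $(J\log J+K\log K)/n$ | $J\log J\asymp K\log K$, $\log m=o(n)$ |
| Normal | This paper | $K\log K/(nJ)$ | $1/(nK)$ | $(J+K\log K)/n$ | $n\ge3$ |

Our theorems also allow the bandwidths and the sparsity to grow, and they come with lower bounds. For normal data, the rates are those suggested by the vector theory. The main difficulty lies in the other case. A unit linear combination of $D$ sub-Gaussian entries can have a sub-Gaussian norm of order $D^{1/2}$, so the usual concentration bounds for regression residuals are unavailable. We show that this can raise the risk of a given row, but cannot do so for most rows of a band at once. We then select the bandwidths by a rule whose analysis needs only second moments of its test statistics.

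Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials that follow Section 4.

## 2. Model and Estimation

### 2.1 Model setup

Let $Y_1,\dots,Y_n$ be independent and identically distributed $K\times J$ matrices with mean zero and ${\rm cov}\{{\rm vec}(Y_i)\}=\Sigma=R\otimes W$. Throughout, $n\ge3$, $J\ge2$ and $K\ge4$. We identify the factors by ${\rm tr}(W)=K$, so that
$$
E(Y_i^{\rm T}Y_i/K)=R,\qquad E(Y_iY_i^{\rm T}/J)=c_RW,\qquad c_R={\rm tr}(R)/J.
$$
Write $R^{-1}=L^{\rm T}L$, where $L$ is lower triangular with positive diagonal. Let $L_j$ be its $j$th row, written as a column, and let $e_j$ be the $j$th coordinate vector. For an index set $P$, $A_P$ denotes a principal submatrix of $A$. Vectors indexed by $P$ are padded with zeros when needed.

A *profile* is a vector of integers $d=(d_1,\dots,d_J)$ with $0\le d_j<j$. It imposes $L_{j,l}=0$ for $l<j-d_j$. We call it *regular* if $d_{j+1}\le d_j+1$ for all $j$, that is, if the left edge $j-d_j$ of the band never moves backward. For a regular profile, $L$ vanishes to the left of the band if and only if $R^{-1}$ does. This follows by backward induction from $(R^{-1})_{j,l}=\sum_{i\ge j}L_{i,j}L_{i,l}$. Regular profiles therefore describe precision matrices with a band of varying width. Every $L$ with bandwidths at most $D$ obeys the regular profile $d_j=\min(D,j-1)$.

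### 2.2 Estimation

We estimate each factor from its own Gram matrix, as in Zhou (2014). Because $RL^{\rm T}=L^{-1}$ is lower triangular, the vector $\gamma_j=L_{j,j}L_j$ satisfies
$$
(R\gamma_j-e_j)_l=0,\qquad l=1,\dots,j. \tag{2.1}
$$
We solve sample versions of (2.1) on windows of increasing length, and then compare the solutions on new data.

Take three disjoint subsamples of size $n_0=\lfloor n/3\rfloor$, and let $S^{(0)},S^{(1)},S^{(2)}$ be the corresponding averages of $Y_i^{\rm T}Y_i/K$. At each *scale* $s=0,\dots,\lceil\log_2J\rceil$, divide $\{1,\dots,J\}$ into the *cells* $((q-1)2^s,q2^s]$. The *window* of such a cell, and of each row in it, is $((q-2)2^s,q2^s]$. All intervals are intersected with $\{1,\dots,J\}$. The windows of row $j$ increase with $s$. The one at scale $s$ contains $[j-2^s,j]$ and has at most $2^{s+1}$ elements.

To *clip* a symmetric matrix to an interval is to replace each eigenvalue by the nearest point of that interval. Algorithm 1 uses an eigenvalue bound $\tau$, thresholds $\lambda_s>0$ and a penalty level $\mu$, all specified in Section 3.

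**Algorithm 1**

*Step 1.* For every window $I$, clip $S^{(0)}_I$ to $[1/(2\tau),2\tau]$ and call the result $T^I$. If $I$ is the window of row $j$ at scale $s$, set
$$
P=I\cap[1,j],\qquad g_{j,s}=(T^I_P)^{-1}e_j.
$$

*Step 2.* For each row $j$ and each pair of scales $s<r$, put $u=g_{j,r}-g_{j,s}$. Declare that $r$ defeats $s$ if
$$
\|u\|_2\ge\lambda_r\quad\text{and}\quad\min_{a=1,2}\big|u^{\rm T}(S^{(a)}g_{j,s}-e_j)\big|\ge\frac{\|u\|_2^2}{2\tau}. \tag{2.2}
$$
Otherwise $s$ defeats $r$.

*Step 3.* Let $\Delta_j(s)$ be the largest value of $\|g_{j,r}-g_{j,s}\|_2$ over the scales $r$ that defeat $s$, or zero if there are none. Let $\hat s$ be the smallest minimizer of $\Delta_j$, and set $\widehat L_j=g_{j,\hat s}/(e_j^{\rm T}g_{j,\hat s})^{1/2}$.

*Step 4.* With $S^W=(nJ)^{-1}\sum_iY_iY_i^{\rm T}$, solve
$$
\widehat B=\mathop{\rm argmin}_{\tau^{-2}{\rm I}\preceq B\preceq\tau^2{\rm I}}\Big\{{\rm tr}(S^WB)-\log|B|+\mu\sum_{k\ne l}|B_{k,l}|\Big\}. \tag{2.3}
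$$
Let $\hat c$ be ${\rm tr}(S^W)/K$ clipped to $[1/\tau,\tau]$, and set $\widehat W^{-1}=\hat c\widehat B$.

*Step 5.* Clip $\widehat L^{\rm T}\widehat L$ to $[0,\tau]$ to obtain $\widehat R^{-1}$. Return $\widehat\Sigma^{-1}=\widehat R^{-1}\otimes\widehat W^{-1}$.

The output is positive definite. Computing it takes polynomially many linear algebra operations and one convex program.

Several ingredients are borrowed. Inversion on local windows is used by Liu and Ren (2020). Step 3 is the selection rule of Birgé (2006). Repeating a test on independent subsamples follows the median-of-means principle; see Lugosi and Mendelson (2020). Problem (2.3) is the graphical lasso with the spectral constraints of d'Aspremont, Banerjee and El Ghaoui (2008), and our choice of $\mu$ parallels that of Bellec, Lecué and Tsybakov (2018) for the lasso.

## 3. Statistical Properties

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the Euclidean or spectral norm. We use the following conditions.

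**(C1)** $L$ obeys the profile $d$, and $W^{-1}$ has at most $w$ nonzero off-diagonal entries, where $K\le w\le K^2$.

**(C2)** The eigenvalues of $R$ and $W$ lie in $[1/\tau,\tau]$.

**(C3)** Every entry $y$ of $Y_1$ satisfies $E\exp(y^2/\sigma^2)\le2$.

**(C3′)** ${\rm vec}(Y_1)$ is normal.

Conditions (C2) and (C3) are those of Liang et al., with the constants made explicit. Condition (C1) drops their requirements $\max_jd_j=O(1)$ and $w=O(K)$. Let $\mathcal P(d,w)$ be the class of laws in Section 2.1 satisfying (C1), (C2) and (C3). Define $\mathcal N(d,w)$ in the same way, with (C3′) in place of (C3).

The effective sample sizes are
$$
(N_L,N_W)=(n,n)\ \text{ under (C3)},\qquad (N_L,N_W)=(nK,nJ)\ \text{ under (C3′)}.
$$
For a parameter $t\in[1,\infty]$, we take
$$
\lambda_s^2=\frac{2^s\min(t,s+1)}{N_L},\qquad \mu=C_0\Big\{\frac{\log(eK^2/w)}{N_W}\Big\}^{1/2}, \tag{3.1}
$$
where $C_0=C_0(\tau,\sigma)$ is sufficiently large. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\tau$ and $\sigma$. All lower bounds assume $\tau\ge50$ and $\sigma\ge30$; we have not optimized these numbers.

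### 3.1 Minimax rates for the precision matrix

Define
$$
\rho_L=\sum_{j=1}^J\min\Big(1,\frac{d_j+1}{N_L}\Big),\qquad \rho_W=\min\Big\{K,\frac{w\log(eK^2/w)}{N_W}\Big\}.
$$

**Theorem 1.** *Let the law of $Y_1$ belong to $\mathcal P(d,w)$ with $d$ regular, or to $\mathcal N(d,w)$ with $d$ arbitrary. Then Algorithm 1 with $t=1$ satisfies*
$$
E\|\widehat L-L\|_F^2\lesssim\rho_L,\qquad E\|\widehat W^{-1}-W^{-1}\|_F^2\lesssim\rho_W,\qquad E\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_F^2\lesssim K\rho_L+J\rho_W.
$$

**Theorem 2.** *Let $\tau\ge50$ and $\sigma\ge30$, and let $d$ be any profile. Over each of $\mathcal P(d,w)$ and $\mathcal N(d,w)$, the minimax squared Frobenius risks for $L$, $W^{-1}$ and $\Sigma^{-1}$ are at least constant multiples of $\rho_L$, $\rho_W$ and $K\rho_L+J\rho_W$, respectively.*

All three bounds of Theorem 1 are therefore optimal, although the estimator does not use $d$. In the non-normal setting of Table 1, the error $m^{-1}E\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_F^2$ can tend to zero uniformly if and only if $\log K=o(n)$, however large $J$ is. Theorem 2 also shows that the polynomial gap between the normal and non-normal rates cannot be removed by any estimator.

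**Remark 1.** Liang et al. normalize by $W_{1,1}=1$. To convert, let $\hat a$ be $S^W_{1,1}/\hat c$ clipped to $[1/\tau,\tau]$, and use $\hat a\widehat W^{-1}$ and $\hat a^{-1/2}\widehat L$. By (S.5) below, $E(\hat a-W_{1,1})^2\lesssim1/N_W$. The bounds for $W^{-1}$ and $\Sigma^{-1}$ are unchanged, and $O(1/N_W)$ is added to the risk of each row of $L$. This does not affect Table 1 under (C3), or under their balance condition in the normal case.

**Remark 2.** If $w$ is unknown, replace $\log(eK^2/w)$ by $\log(eK)$ in (3.1). Theorem 1 then holds with the same replacement in $\rho_W$. The rate remains optimal when $w\le K^{2-\epsilon}$ for a fixed $\epsilon>0$.

### 3.2 Estimation of a single row

The next result does not require exact bandedness for its upper bounds.

**Theorem 3.** *(a) Assume (C2). For every $j$,*
$$
E\|\widehat L_j-L_j\|_2^2\lesssim\min_{0\le b<j}\Big\{\sum_{l<j-b}L_{j,l}^2+\frac{(b+1)\log^\kappa(b+2)}{N_L}\Big\},
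$$
*where $\kappa=0$ under (C3′) with $t=1$, $\kappa=1$ under (C3) with $t=\infty$, and $\kappa=2$ under (C3) with $t=1$.*

*(b) Let $\tau\ge50$, $\sigma\ge30$, $2\le D<j\le J$, and $d_i=\min(D,i-1)$ for all $i$. Then*
$$
\inf_{\widetilde L_j}\ \sup_{\mathcal P(d,w)}E\|\widetilde L_j-L_j\|_2^2\asymp\min\Big(1,\frac{D\log D}{n}\Big).
$$

Theorem 1 and part (a), both with $t=1$, give our entries in Table 1. On the class in part (b), the minimax value of $J^{-1}E\|\widetilde L-L\|_F^2$ is of order $\min(1,D/n)$. A prescribed row is thus harder than the average row by a factor of order $\log D$ once $n\ge D\log D$. By part (a), this does not occur for normal data.

### 3.3 Irregular profiles

Regularity cannot simply be deleted from the non-normal part of Theorem 1. For integers $2\le D<J$ and $D\le v\le JD$, let $\mathcal Q(v,D)$ be the union of the classes $\mathcal P(d,w)$ over all profiles with $\sum_jd_j\le v$ and $\max_jd_j\le D$. Put
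$$
\ell=\log\{e+JD/(J+v)\}.
$$

**Theorem 4.** *Algorithm 1 with $t=\ell$ satisfies*
$$
\sup_{\mathcal Q(v,D)}E\|\widehat L-L\|_F^2\lesssim\frac{J+v\ell}{n}.
$$
*If $\tau\ge50$, $\sigma\ge30$ and $n\ge D^4$, then*
$$
\inf_{\widetilde L}\ \sup_{\mathcal Q(v,D)}E\|\widetilde L-L\|_F^2\gtrsim\frac1n\Big\{J+\frac{v\ell}{\log(e\ell)}\Big\}.
$$

For example, let $v=J$, let $D$ be large, and let $n\ge D^4$. Then $L$ has at most $2J$ nonzero entries, yet the minimax risk exceeds $J/n$ by a factor of order between $\log D/\log\log D$ and $\log D$. The lower bound uses a single profile, so it persists when the profile is known.

## 4. Conclusions

We have found the minimax Frobenius rates in the banded Kronecker sparse model, for regular profiles under coordinatewise sub-Gaussian tails and for all profiles under normality. We have also found the minimax rate for a single row of the Cholesky factor under coordinatewise tails and a common bandwidth.

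Some questions remain. The bounds in Theorem 4 differ by a factor of at most $\log(e\ell)$, and its lower bound is proved only for $n\ge D^4$. The tuning uses $\tau$ and $\sigma$ and, like that of BKS, depends on whether normality is assumed. Our results concern estimation error. We do not claim that Algorithm 1 recovers the bandwidths exactly, or that BKS itself attains our rates.

## Supplementary Materials

### S1. Three lemmas

**Lemma 1.** *Let $S\succeq0$, and let $R$ be symmetric with spectrum in $[1/\tau,\tau]$. Let $T$ be $S$ clipped to $[1/(2\tau),2\tau]$. Define the contractions $F_k=(R/\tau)^k$ for $k\ge0$ and $F_k=(\tau R)^k$ for $k<0$. Then, for every $x$,*
$$
\|(T-R)x\|_2^2\le12\sum_{k\in\mathbb Z}2^{-|k|}\|(S-R)F_kx\|_2^2.
$$

*Proof.* Put $\Xi=S-R$. Let $\Pi_-$ and $\Pi_+$ project onto the eigenspaces of $S$ with eigenvalues below $1/(2\tau)$ and above $2\tau$. Then
$$
\|(T-R)x\|_2\le\|\Xi x\|_2+(2\tau)^{-1}\|\Pi_-x\|_2+\|\Pi_+Sx\|_2.
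$$
The identities $x=\tau(S-\Xi)F_{-1}x$ and $Sx=\Xi x+\tau F_1x$ give
$$
\|\Pi_-x\|_2\le\tau\|\Xi F_{-1}x\|_2+\tfrac12\|\Pi_-F_{-1}x\|_2,\qquad
\|\Pi_+Sx\|_2\le\|\Xi x\|_2+\tfrac12\|\Pi_+SF_1x\|_2.
$$
Iterating both inequalities yields $\|(T-R)x\|_2\le2\sum_k2^{-|k|}\|\Xi F_kx\|_2$. The Cauchy–Schwarz inequality completes the proof. ∎

Let $M=Y_1^{\rm T}Y_1/K$ and $\Xi^{(a)}=S^{(a)}-R$. With $P$ as in Step 1, put $\gamma_{j,s}=(R_P)^{-1}e_j$. For scales $r<r'$, let $\bar u$ be the unit vector along $g_{j,r'}-g_{j,r}$, or zero if this difference vanishes. Define
$$
\xi^{(a)}_{j,r,r'}=\bar u^{\rm T}\Xi^{(a)}g_{j,r},\qquad
V_{j,r,r'}=E\{(\xi^{(1)}_{j,r,r'})^2\mid S^{(0)}\},\qquad
V_{j,r,r}=E\|g_{j,r}-\gamma_{j,r}\|_2^2.
$$

**Lemma 2.** *Assume (C2).*

*(a) Under (C3), for any scales $r\le r'$ and any $z\ge1$, there are nonnegative functions $h_1,\dots,h_J$ of $S^{(0)}$ such that*
$$
nV_{j,r,r'}\lesssim2^rz+2^{r'}h_j,\qquad\sum_{j\in\mathcal C}h_j\lesssim2^re^{-z/2}
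$$
*for every row $j$ and every cell $\mathcal C$ of scale $r$.*

*(b) Under (C3′), $V_{j,r,r'}\lesssim1/(nK)$ for $r<r'$, and $V_{j,r,r}\lesssim2^r/(nK)$.*

*Proof.* Fix a cell $\mathcal C$ of scale $r$. Its rows share a window $I$ at scale $r$ and a window $I'\supseteq I$ at scale $r'$. For $i<j$ in $\mathcal C$,
$$
g_{i,r}^{\rm T}T^Ig_{j,r}=g_{i,r}^{\rm T}e_j=0,\qquad g_{j,r}^{\rm T}T^Ig_{j,r}=e_j^{\rm T}g_{j,r}\le2\tau.
$$
Since $T^I\succeq{\rm I}/(2\tau)$, it follows that $\|\sum_{j\in\mathcal C}a_jg_{j,r}\|_2^2\le4\tau^2\sum_ja_j^2$ for all real $a_j$. The same argument applies with $R_I$ in place of $T^I$. Hence
$$
\sum_{j\in\mathcal C}g_{j,r}g_{j,r}^{\rm T}\preceq4\tau^2{\rm I},\qquad\sum_{j\in\mathcal C}\gamma_{j,r}\gamma_{j,r}^{\rm T}\preceq4\tau^2{\rm I}. \tag{S.1}
$$
Moreover, $g_{j,r}-\gamma_{j,r}=(T^I_P)^{-1}(R_P-T^I_P)\gamma_{j,r}$. Lemma 1, with $F_k$ formed from $R_I$, therefore gives
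$$
V_{j,r,r}\lesssim\sum_k2^{-|k|}E\|\Xi_I^{(0)}F_k\gamma_{j,r}\|_2^2. \tag{S.2}
$$

(a) Put $U={\rm tr}(M_I)/(\sigma^2|I|)$, and define $U'$ likewise from $I'$. Each is an average of terms $y^2/\sigma^2$, so Jensen's inequality gives $Ee^U\le2$ and $Ee^{U'}\le2$. Let
$$
H=E\{U'1(U>z)M_I\}\succeq0.
$$
Then
$$
{\rm tr}(H)\le\sigma^2|I|\{E(U^2U'^2)\,{\rm pr}(U>z)\}^{1/2}\lesssim2^re^{-z/2}.
$$
Let $x$ be a fixed vector supported on $I$ with $\|x\|_2\le2\tau$, and let $u$ be a fixed unit vector supported on $I'$. We have $(u^{\rm T}Mx)^2\le(u^{\rm T}Mu)(x^{\rm T}Mx)$. On $\{U\le z\}$, bound the second factor by $4\tau^2\sigma^2|I|z$. On $\{U>z\}$, bound the first by $\sigma^2|I'|U'$. This gives
$$
E(u^{\rm T}Mx)^2\lesssim2^rz+2^{r'}x^{\rm T}Hx.
$$
For $r<r'$, condition on $S^{(0)}$ and take $h_j=g_{j,r}^{\rm T}Hg_{j,r}$.

For $r=r'$, the inequality $\|M_Ix\|_2^2\le\sigma^2|I|U\,x^{\rm T}Mx$ similarly gives $E\|M_Ix\|_2^2\lesssim2^r(z+x^{\rm T}Hx)$. Insert $E\|\Xi_I^{(0)}x\|_2^2\le E\|M_Ix\|_2^2/n_0$ into (S.2), and take
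$$
h_j=\sum_k2^{-|k|}\gamma_{j,r}^{\rm T}F_kHF_k\gamma_{j,r}.
$$
In both cases, (S.1) shows that $\sum_{j\in\mathcal C}h_j\lesssim{\rm tr}(H)$.

(b) For normal data,
$$
{\rm var}(u^{\rm T}Mx)=K^{-2}{\rm tr}(W^2)\{u^{\rm T}Ru\;x^{\rm T}Rx+(u^{\rm T}Rx)^2\}\lesssim\|u\|_2^2\|x\|_2^2/K.
$$
This proves the first bound. Summing over the coordinate vectors $u$ of $I$ and using (S.2) proves the second. ∎

**Lemma 3.** *Assume (C2) and either (C3) or (C3′). For every row $j$ and scale $s$,*
$$
E\|\widehat L_j-L_j\|_2^2\lesssim\sum_{l<j-2^s}L_{j,l}^2+\lambda_s^2+E\Big\{\sum_{r\le s}V_{j,r,s}+\sum_{r>s}\min\Big(V_{j,s,r},\frac{V_{j,s,r}^2}{\lambda_r^2}\Big)\Big\}.
$$

*Proof.* We omit the index $j$ from $g$, $\Delta$, $\xi$ and $V$. Put $\varepsilon=\|g_s-\gamma_j\|_2$. By (2.1), $\gamma_{j,s}$ is the projection of $\gamma_j$ onto the vectors supported on $P$, in the inner product defined by $R$. Therefore
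$$
E\varepsilon^2\lesssim\sum_{l<j-2^s}L_{j,l}^2+V_{s,s}.
$$
If $\hat s\ne s$, one of these scales defeats the other, so
$$
\|g_{\hat s}-g_s\|_2\le\max\{\Delta(\hat s),\Delta(s)\}=\Delta(s).
$$
The map $g\mapsto g/(e_j^{\rm T}g)^{1/2}$ is Lipschitz on $\{\|g\|_2\le2\tau,\ e_j^{\rm T}g\ge1/(2\tau)\}$. This set contains all candidates and $\gamma_j$, and $\gamma_j$ is mapped to $L_j$. Thus $\|\widehat L_j-L_j\|_2\lesssim\varepsilon+\Delta(s)$.

To bound $\Delta(s)$, note from (2.1) that, for $u$ supported on $[1,j]$,
$$
u^{\rm T}(S^{(a)}g-e_j)=u^{\rm T}R(g-\gamma_j)+u^{\rm T}\Xi^{(a)}g. \tag{S.3}
$$

Suppose that $r<s$ defeats $s$, and let $u=g_s-g_r$. Then (2.2) fails for this pair. Either $\|u\|_2<\lambda_s$, or (S.3) with $g_r-\gamma_j=-u+(g_s-\gamma_j)$ shows that, for some $a$,
$$
\frac{\|u\|_2^2}{2\tau}>\frac{\|u\|_2^2}{\tau}-\tau\|u\|_2\varepsilon-\|u\|_2|\xi^{(a)}_{r,s}|.
$$
In both cases, $\|u\|_2\lesssim\lambda_s+\varepsilon+\max_a|\xi^{(a)}_{r,s}|$.

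Suppose instead that $r>s$ defeats $s$. Let $u=g_r-g_s$ and $\zeta_r=\min_a|\xi^{(a)}_{s,r}|$. Now (2.2) and (S.3) give $\lambda_r\le\|u\|_2\le2\tau^2\varepsilon+2\tau\zeta_r$. Hence either $\|u\|_2\le4\tau^2\varepsilon$ or $\lambda_r\le\|u\|_2\le4\tau\zeta_r$.

Combining the two cases,
$$
\Delta(s)^2\lesssim\varepsilon^2+\lambda_s^2+\sum_{r<s}\sum_{a=1}^2(\xi^{(a)}_{r,s})^2+\sum_{r>s}\zeta_r^2\,1(4\tau\zeta_r\ge\lambda_r).
$$
Given $S^{(0)}$, the variables $\xi^{(1)}_{s,r}$ and $\xi^{(2)}_{s,r}$ are independent and identically distributed. So $E(\zeta_r^2\mid S^{(0)})\le V_{s,r}$ and $E(\zeta_r^4\mid S^{(0)})\le V_{s,r}^2$. Each term of the last sum is at most $\min(\zeta_r^2,16\tau^2\zeta_r^4/\lambda_r^2)$, and the lemma follows. ∎

### S2. Proof of Theorem 1

For a bandwidth $b$, let $s(b)$ be the least $s\ge0$ with $2^s\ge b$. Then $2^{s(b)}\le2(b+1)$.

*The banded factor under (C3′).* Lemmas 2(b) and 3 with $s=s(b)$ give
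$$
E\|\widehat L_j-L_j\|_2^2\lesssim\sum_{l<j-b}L_{j,l}^2+\frac1{nK}\Big(2^s+s+\sum_{r>s}2^{-r}\Big)\lesssim\sum_{l<j-b}L_{j,l}^2+\frac{b+1}{nK}.
$$
Take $b=d_j$ and sum over $j$, using also the deterministic bound $\|\widehat L_j-L_j\|_2\lesssim1$.

*The banded factor under (C3).* We first allow any $t$ and any profile $b=(b_1,\dots,b_J)$. Put $t_s=\min(t,s+1)$ and $\mathcal J_s=\{j:s(b_j)=s\}$. Let $m_s=|\mathcal J_s|$, and let $c_s$ be the number of cells of scale $s$ that meet $\mathcal J_s$. We sum Lemma 3 over $j\in\mathcal J_s$. For the scales $r=s\pm k$, we apply Lemma 2(a) with $z=4(t_s+k)$.

A cell of scale $s$ is a union of at most $2^k$ cells of scale $s-k$. For either sign, therefore,
$$
\sum_{j\in\mathcal J_s}h_j\lesssim c_s2^se^{-2t_s-2k}.
$$
For $r=s-k$ with $k\ge0$, this gives
$$
n\sum_{j\in\mathcal J_s}V_{j,r,s}\lesssim m_s2^{s-k}(t_s+k)+c_s4^se^{-2t_s-2k}.
$$
For $r=s+k$ with $k\ge1$, we use the fact that $0\le V\le A+B$, with $A,B\ge0$, implies $\min(V,V^2/\lambda^2)\le4A^2/\lambda^2+2B$. Since $n\lambda_r^2\ge2^{s+k}t_s$,
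$$
n\sum_{j\in\mathcal J_s}\min\Big(V_{j,s,r},\frac{V_{j,s,r}^2}{\lambda_r^2}\Big)\lesssim m_s2^{s-k}\frac{(t_s+k)^2}{t_s}+c_s4^s2^ke^{-2t_s-2k}.
$$
Summing over $k$ and $s$, we obtain
$$
E\|\widehat L-L\|_F^2\lesssim\sum_j\sum_{l<j-b_j}L_{j,l}^2+\frac1n\sum_s\big(2^sm_st_s+4^sc_se^{-2t_s}\big). \tag{S.4}
$$

Now let $t=1$ and $b_j=\min(d_j,n)$, which is a regular profile. The first term of (S.4) is at most $\tau\,\#\{j:d_j>n\}$. Also $\sum_s2^sm_s\le2\sum_j(b_j+1)$ and $c_0\le J$.

For each $s\ge1$, choose one row $j\in\mathcal J_s$ from each of the $c_s$ cells. Since $b_j>2^{s-1}$ and $i-b_i$ is nondecreasing, every pair $(i,l)$ with $j-2^{s-1}\le l<i\le j$ lies in the band. At least $4^s/32$ of these pairs satisfy $2^{s-2}<i-l\le2^{s-1}$. Such a pair determines $s$ and is counted for at most two cells. Hence
$$
\sum_{s\ge1}4^sc_s\le64\sum_jb_j,
$$
and (S.4) is $O(\rho_L)$.

*The sparse factor.* To cover Remark 2 as well, let $\mu=C_0(\ell_w/N_W)^{1/2}$ for any $\ell_w\ge\log(eK^2/w)$. The squared error is always $O(K)$ and $w\ge K$, so we may assume $\ell_w\le N_W$.

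Let $\Psi=S^W-c_RW$. Under (C3), each entry of $S^W$ is an average of $n$ independent variables with bounded sub-exponential norms, by Jensen's inequality. Under (C3′), diagonalizing $R$ expresses it as an average of $nJ$ such variables. Bernstein's inequality gives, for some $c=c(\tau,\sigma)>0$,
$$
{\rm pr}(|\Psi_{k,l}|>x)\le2\exp\{-cN_W\min(x^2,x)\},\qquad x>0. \tag{S.5}
$$
Thus $E\Psi_{k,l}^2\lesssim1/N_W$ and $E(\hat c-c_R)^2\lesssim1/N_W$. For $x=\mu+y$ with $y\ge0$, we have $2\min(x^2,x)\ge\min(\mu^2,\mu)+\min(y^2,y)$. If $C_0\ge\max(1,2/c)$, integration of (S.5) then yields
$$
E(|\Psi_{k,l}|-\mu)_+^2\lesssim e^{-\ell_w}/N_W.
$$

The matrix $B_0=(c_RW)^{-1}$ is feasible in (2.3), and $-\log|B|$ is $\tau^{-4}$-strongly convex on the feasible set. Put $Q=\widehat B-B_0$. Comparing the criterion at $\widehat B$ and $B_0$ gives
$$
\frac{\|Q\|_F^2}{2\tau^4}\le\sum_k|\Psi_{k,k}Q_{k,k}|+\sum_{k\ne l}(|\Psi_{k,l}|-\mu)_+|Q_{k,l}|+2\mu w^{1/2}\|Q\|_F.
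$$
By the Cauchy–Schwarz inequality,
$$
E\|Q\|_F^2\lesssim(K+K^2e^{-\ell_w}+w\ell_w)/N_W\lesssim w\ell_w/N_W.
$$
The claim follows from $\|\widehat W^{-1}-W^{-1}\|_F^2\lesssim\|Q\|_F^2+K(\hat c-c_R)^2$.

*The product.* Let $\bar L$ be the Frobenius projection of $\widehat L$ onto the convex set $\{A:\|A\|_2\le\tau^{1/2}\}$, which contains $L$. This projection truncates the singular values, so $\widehat R^{-1}=\bar L^{\rm T}\bar L$. Therefore $\|\widehat R^{-1}-R^{-1}\|_F\le2\tau^{1/2}\|\widehat L-L\|_F$. Finally,
$$
\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_F\le\|\widehat R^{-1}-R^{-1}\|_F\|\widehat W^{-1}\|_F+\|R^{-1}\|_F\|\widehat W^{-1}-W^{-1}\|_F,
$$
with $\|\widehat W^{-1}\|_F^2\lesssim K$ and $\|R^{-1}\|_F^2\lesssim J$. ∎

### S3. Proof of Theorem 2

We use the following standard forms of the Fano and Assouad bounds (Tsybakov, 2009, Chapter 2). Here and below, divergence means Kullback–Leibler divergence.

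- Suppose that $G\ge2$ laws of the sample have pairwise divergences at most $(\log G)/16$, and parameters at pairwise distance at least $\epsilon$. Then the minimax squared risk is $\gtrsim\epsilon^2$.
- Suppose that laws of the sample are indexed by $\alpha\in\{\pm1\}^q$, that changing one sign gives divergence at most $1/2$, and that $q$ coordinates of the parameter equal $\delta\alpha$. Then the minimax squared risk is $\gtrsim q\delta^2$.

For centered normal laws with spectra in a fixed compact subset of $(0,\infty)$, the divergence is at most a constant times the squared Frobenius distance between the covariance matrices. The same holds for the precision matrices.

We also need a packing bound. For $p\ge2$, a Hamming ball of radius $q/50$ in $\{1,\dots,p\}^q$ has at most $(50ep)^{q/50}\le p^{q/4}$ points. Greedy selection gives the following fact.

**(P)** Any set of at least $p^{q/2}$ points in $\{1,\dots,p\}^q$ contains at least $p^{q/4}$ points whose pairwise Hamming distances exceed $q/50$.

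*Reduction to vectors.* Let $X\in\mathbb R^J$ be centered with covariance $R$, and let $\eta$ be an independent vector of $K$ independent random signs. Then $Y=\eta X^{\rm T}$ has covariance $R\otimes{\rm I}$. It satisfies (C3) whenever the entries of $X$ do, and passing from $X$ to $Y$ cannot increase divergences. In the normal class, $W={\rm I}$ makes the sample equivalent to $nK$ normal vectors. For both classes, it is thus enough to consider $N_L$ copies of $X$ when varying $L$. Transposing the construction gives $N_W$ vectors when varying $W$. In this section the vectors are normal with variances at most $4$, so (C3) holds.

*The banded factor.* Let $N=N_L$. Let $A$ have independent random signs at the positions $(j,l)$ with $0\le j-l\le\min(d_j,N)$, and zeros elsewhere. The number $q$ of these positions satisfies $q\ge\max(J,N\rho_L)$.

Split the rows into consecutive groups of $N$, the last possibly shorter. Each group uses at most $2N$ columns. With probability at least $0.9$, its spectral norm is at most $CN^{1/2}$ for an absolute constant $C$ (Vershynin, 2018, Theorem 4.4.5). The groups are independent, there are at most $q$ of them, and each column meets at most two. Hence at least $1.8^q$ sign patterns satisfy $\|A\|_2\le C(2N)^{1/2}$.

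Apply (P) to these patterns with $p=2$, and set $L={\rm I}+\delta A$ with $\delta^2=c/N$. For a small absolute constant $c$, we have $\|\delta A\|_2\le1/2$, so (C1) and (C2) hold. The divergences are $O(N\delta^2q)=O(cq)$, so Fano's condition holds too.

For two members of the family, $Q=L-L'$ satisfies $\|Q\|_F^2\gtrsim\delta^2q\gtrsim\rho_L$. Since $Q$ is triangular,
$$
\|L^{\rm T}L-L'^{\rm T}L'\|_F\ge\|Q+Q^{\rm T}\|_F-\|Q\|_F\ge(\sqrt2-1)\|Q\|_F.
$$
This proves the lower bounds $\rho_L$ for $L$ and $K\rho_L$ for $\Sigma^{-1}$.

*The sparse factor.* Put
$$
k=\min(\lfloor w/K\rfloor,\lfloor K/4\rfloor),\qquad p=\lfloor K/(2k)\rfloor\ge2,\qquad q=k^2p.
$$
Then $2q\le w$, $q\gtrsim w$, $kp\gtrsim K$ and $\log p\gtrsim\log(eK^2/w)$.

Consider the $k\times k$ arrays of permutation matrices of order $p$. Recording the position of the one in each row of each block identifies them with $(p!)^{k^2}\ge p^{q/2}$ points of $\{1,\dots,p\}^q$. Select a subfamily by (P).

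Each array defines a $k$-regular bipartite graph on $2kp\le K$ vertices. By Marcus, Spielman and Srivastava (2015), the edges of any such graph can be signed so that the signed adjacency matrix has spectral norm at most $2k^{1/2}$. Fix one signing for each graph, pad the matrix with zeros to order $K$, and call it $A$. Set
$$
B={\rm I}+\delta A,\qquad\delta^2=c\min(1/k,\ \log p/N_W),\qquad\Sigma^{-1}={\rm I}\otimes B.
$$
For small $c$, the spectrum of $B$ lies in $[1/2,3/2]$. The divergences are $O(cq\log p)$, so Fano's condition holds. Distinct members satisfy $\|B-B'\|_F^2\gtrsim\delta^2q\gtrsim\rho_W$. This proves the lower bound $J\rho_W$ for $\Sigma^{-1}$.

The normalized factors are $R=a{\rm I}$ and $W^{-1}=aB$, where $a={\rm tr}(B^{-1})/K\in[2/3,2]$. They satisfy (C1) and (C2). As $B$ has unit diagonal, $K^{1/2}|a-a'|\le\|aB-a'B'\|_F$. Consequently
$$
a\|B-B'\|_F\le\|aB-a'B'\|_F+|a-a'|\,\|B'\|_F\le\tfrac52\|aB-a'B'\|_F,
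$$
which proves the bound for $W^{-1}$. Taking the larger of the two bounds for $\Sigma^{-1}$ completes the proof. ∎

### S4. Proof of Theorem 3

(a) The normal case is the first display of S2, which did not use (C1). Under (C3), take $z=2(r'+1)$ in Lemma 2(a) to get $V_{j,r,r'}\lesssim2^r(r'+1)/n$. With $s=s(b)$, both $\lambda_s^2$ and $\sum_{r\le s}V_{j,r,s}$ are $O\{2^s(s+1)/n\}$. The remaining sum in Lemma 3 is at most a constant times
$$
\frac1n\sum_{r>s}\frac{4^s(r+1)^2}{2^r\min(t,r+1)}.
$$
This is $O\{2^s(s+1)/n\}$ for $t=\infty$ and $O\{2^s(s+1)^2/n\}$ for $t=1$.

(b) The upper bound follows from (a) and the boundedness of the error. For the lower bound, we use the reduction in S3 with a non-normal vector $X$.

Let $b=\lfloor D/2\rfloor$, and divide the $2b$ indices immediately preceding $j$ into sets $A$ and $B$ of size $b$. Write $1_A$ for the indicator vector of $A$, and ${\rm I}_B$ for the coordinate projection onto $B$. Put
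$$
h=b^{-1/2}1_A,\qquad\ell_0=\log(eb),\qquad p=\frac1{2b\ell_0},\qquad\delta^2=\tfrac14\min(1,b\ell_0/n),
$$
and $\Gamma={\rm I}+(he_j^{\rm T}+e_jh^{\rm T})/2$. For $\alpha\in\{\pm1\}^B$, define $X$ as follows.

- With probability $1-p$, draw $X$ from $N\{0,\Gamma/(1-p)\}$.
- With probability $p$, set $X=\ell_0^{1/2}Z(1_A+\omega)$. Here $Z$ is a uniform sign, and $\omega$ is an independent vector of independent signs on $B$ with mean $\delta\alpha$.

Then $X$ is centered. With $z=h+\delta b^{-1/2}\alpha$, its covariance is
$$
R=\Gamma+\tfrac12zz^{\rm T}+\frac{1-\delta^2}{2b}{\rm I}_B.
$$
The spectrum of $R$ lies in $[1/2,3]$. Outside one diagonal block of order $2b+1\le D+1$, $R$ agrees with the identity, so (C1) holds.

The normal component has variances at most $100$, the other component has squared entries at most $\ell_0$, and $pe^{\ell_0}\le2$. Therefore
$$
E\exp(X_i^2/800)\le\{E\exp(X_i^2/400)\}^{1/2}\le(\sqrt2+2)^{1/2}<2, \tag{S.6}
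$$
which gives (C3).

Let $g=1+(1-\delta^2)/(2b)\le3/2$ and $G={\rm I}+(g-1){\rm I}_B$. By the Sherman–Morrison formula, the linear regression of $X_j$ on its predecessors has coefficient vector
$$
\beta=\tfrac12\big(G+\tfrac12zz^{\rm T}\big)^{-1}h=\frac12\Big(h-\frac{G^{-1}z}{3+\delta^2/g}\Big).
$$
Thus $L_{j,j}^{-2}=1-h^{\rm T}\beta/2$ is at most one and does not depend on $\alpha$. The entries of $L_j=L_{j,j}(e_j-\beta)$ on $B$ equal $a\delta b^{-1/2}\alpha$, where $a=L_{j,j}/(6g+2\delta^2)\ge1/10$.

By convexity, changing one sign of $\alpha$ gives a divergence for the sample of at most
$$
np\,\delta\log\frac{1+\delta}{1-\delta}\le4np\delta^2\le\frac12.
$$
Assouad's bound now gives a risk $\gtrsim\delta^2\asymp\min(1,D\log D/n)$. ∎

### S5. Proof of Theorem 4

*Upper bound.* Apply (S.4) with $b=d$ and $t=\ell$. Since $t_0=1$, we have $\sum_s2^sm_st_s\le J+2v\ell$. If $t_s=s+1$, then $4^sc_se^{-2t_s}\le m_s$, and these terms total at most $J$. For the other scales, $t_s=\ell$ and $2^sc_s\le3J$, while $c_s=0$ unless $2^s\le2D$. They contribute $O(JDe^{-2\ell})=O(J+v)$.

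*Lower bound.* Because $\sum_j\min(D,j-1)\ge JD/2$, some admissible profile has $\sum_jd_j\ge v/2$. Theorem 2 then gives the bound $(J+v)/n$. It remains to prove the bound $v\ell/\{n\log(e\ell)\}$ when $\Lambda=JD/(J+v)$ exceeds a large absolute constant. We again use the reduction to vectors. Put
$$
k=\lfloor\Lambda^{1/3}\rfloor,\quad c=\lceil v/J\rceil,\quad b=ck^2,\quad\ell_0=\log k,\quad\nu=\lceil\log_2\ell_0\rceil.
$$
Then $ck^3\le D$, $\ell_0\asymp\ell$ and $\nu\asymp\log(e\ell)$. We will perturb a few long rows of $L$ so that almost all of the change in $R$ is spread over many coordinates. A rare event can then carry that change.

*Step 1: a chain.* Arrange consecutive indices as $y_0,A_1,y_1,\dots,y_{\nu-1},A_\nu$, where each $y_i$ is a single index and $|A_i|=k$. Put $f_i=e_{y_i}$ and $h_i=k^{-1/2}1_{A_i}$, and define
$$
N_1=\sum_{i=0}^{\nu-1}h_{i+1}f_i^{\rm T},\qquad N_2=\sum_{i=1}^{\nu-1}f_ih_i^{\rm T},\qquad L_*=({\rm I}+2N_1)({\rm I}-N_2).
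$$
Both $N_1$ and $N_2$ are strictly lower triangular, have square zero, and have norm at most one. So $L_*$ is unit lower triangular with singular values in $[1/6,6]$. Its bandwidths are at most $2k$. Let
$$
\tilde x=\sum_{i=1}^\nu2^{i-\nu}h_i,\qquad x=\tilde x-2^{-\nu}f_0,\qquad a=\sum_{i=0}^{\nu-1}2^{i-\nu}f_i.
$$
Then $({\rm I}-N_2)x=\tilde x-a$ and $2N_1(\tilde x-a)=-\tilde x$, so $L_*x=-a$. Also $\|a\|_2\le1$, $\|\tilde x\|_2^2\le4/3$, and the entries of $\tilde x$ lie in $[0,k^{-1/2}]$.

*Step 2: a block.* A block consists of a set $B$ of $b$ indices followed by $c$ chains. Its length is at most $2b$. Let $L_0$ be block diagonal, equal to the identity on $B$ and to $L_*$ on each chain, and let $R_0=(L_0^{\rm T}L_0)^{-1}$. Let $U,\widetilde U,F,G$ be the matrices whose $c$ columns are the copies of $x,\tilde x,f_0,a$, respectively.

Let $\Theta$ have $c$ rows, with entries $\pm\delta$ in the columns $B$ and zeros elsewhere. Here $\delta^2=c_1\ell_0/n$ for a small absolute constant $c_1$. Since $n\ge D^4\ge(ck^3)^4$, we can ensure
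$$
\sum_{i,l}|\Theta_{i,l}|=cb\delta\le\frac1{200k^{1/2}}. \tag{S.7}
$$
Set $L_\Theta=L_0({\rm I}-U\Theta)=L_0+G\Theta$. This matrix is unit lower triangular with singular values in $[1/7,7]$. Its submatrix in the $c$ rows $y_{\nu-1}$ and the columns $B$ consists of the nonzero entries of $\Theta/2$. Only the $c\nu$ rows $y_i$ differ from those of $L_0$. Thus the bandwidths are at most $2b\le D$, and their sum is at most $2c\nu b+2c\nu k^2\le4c\nu b$.

Since $\Theta U=0$ and $\Theta R_0=\Theta$, the corresponding covariance matrix is
$$
R_\Theta=R_0+U\Theta+\Theta^{\rm T}U^{\rm T}+U\Theta\Theta^{\rm T}U^{\rm T}.
$$

*Step 3: the law on a block.* Let $(\omega,Z)\in\{\pm1\}^B\times\{\pm1\}^c$ have density $1+100k^{1/2}Z^{\rm T}\Theta\omega$ relative to the uniform law. By (S.7), this density is at least $1/2$. Both marginals are uniform, and $E(Z\omega^{\rm T})=100k^{1/2}\Theta$. Put
$$
X^*=\ell_0^{1/2}(\omega+k^{1/2}\widetilde UZ),\qquad p=\frac1{100k\ell_0},\qquad\Gamma_\Theta=R_\Theta-pE(X^*X^{*\rm T}).
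$$
Using $U=\widetilde U-2^{-\nu}F$, we find
$$
\Gamma_\Theta=R_0-\frac{{\rm I}_B/k+\widetilde U\widetilde U^{\rm T}}{100}-2^{-\nu}(F\Theta+\Theta^{\rm T}F^{\rm T})+U\Theta\Theta^{\rm T}U^{\rm T}.
$$
Here $R_0\succeq{\rm I}/36$, and the second term has norm at most $1/75$. By (S.7), the spectrum of $\Gamma_\Theta$ lies in $[1/100,49]$ for large $k$.

Let $X$ equal $X^*$ with probability $p$, and otherwise draw it from $N\{0,\Gamma_\Theta/(1-p)\}$. Then $X$ is centered with covariance $R_\Theta$. The squared entries of $X^*$ are at most $\ell_0$ and $pe^{\ell_0}\le1$, so (S.6) applies.

Changing one sign of $\Theta$ changes $\Gamma_\Theta$ by $O\{(2^{-\nu}+k^{-1/2})\delta\}$ in Frobenius norm. The divergence between the normal components is therefore $O(\delta^2/\ell_0)$. The density of $(\omega,Z)$ changes by $200k^{1/2}\delta$ in absolute value at each point. The chi-squared bound then gives a divergence $O(k\delta^2)$ between the other components. By convexity, the divergence for the sample is
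$$
O\{n(\delta^2/\ell_0+pk\delta^2)\}=O(c_1),
$$
which is at most $1/2$ for small $c_1$.

*Step 4: independent blocks.* Use $q=\lfloor v/(4c\nu b)\rfloor$ independent blocks, each with its own $\Theta$, and make the remaining coordinates independent standard normal. The blocks fit because $2bq\le v/c\le J$, and the bandwidths sum to at most $v$.

We also have $q\ge1$. If $v\le J$, then $c=1$ and $4c\nu b\le k^3\le D\le v$. If $v>J$, then $c\le2v/J$ and $4c\nu b\le(v/J)ck^3\le v$.

All these laws belong to $\mathcal Q(v,D)$ and share one profile. Assouad's bound gives a risk of at least a constant times
$$
qcb\,\delta^2\gtrsim\frac{v\ell_0}{n\nu}\asymp\frac{v\ell}{n\log(e\ell)}.\qquad∎
$$

## References

Bellec, P. C., G. Lecué, and A. B. Tsybakov (2018). Slope meets Lasso: improved oracle bounds and optimality. *The Annals of Statistics 46*, 3603–3642.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 42*, 273–325.

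d'Aspremont, A., O. Banerjee, and L. El Ghaoui (2008). First-order methods for sparse covariance selection. *SIAM Journal on Matrix Analysis and Applications 30*, 56–66.

Franks, C., R. Oliveira, A. Ramachandran, and M. Walter (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

He, H. and G. Cheng (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Leng, C. and C. Y. Tang (2012). Sparse matrix graphical models. *Journal of the American Statistical Association 107*, 1187–1200.

Liang, C., W. Ma, and Y. Ma (in press). Adaptive block banding precision matrix estimation for multivariate longitudinal data. *Statistica Sinica*. doi:10.5705/ss.202023.0131.

Liu, Y. and Z. Ren (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. *The Annals of Statistics 48*, 2428–2454.

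Lugosi, G. and S. Mendelson (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society 22*, 925–965.

Lyu, X., W. W. Sun, Z. Wang, H. Liu, J. Yang, and G. Cheng (2020). Tensor graphical model: non-convex optimization and statistical inference. *IEEE Transactions on Pattern Analysis and Machine Intelligence 42*, 2024–2037.

Marcus, A. W., D. A. Spielman, and N. Srivastava (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Annals of Mathematics 182*, 307–325.

Rothman, A. J., P. J. Bickel, E. Levina, and J. Zhu (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics 2*, 494–515.

Sun, H. and K. Khare (2025). High dimensional convergence rates for sparse precision estimators for matrix-variate data. arXiv:2507.01741.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

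Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. (2010). Adaptive estimation of covariance matrices via Cholesky decomposition. *Electronic Journal of Statistics 4*, 1113–1150.

Yu, G. and J. Bien (2017). Learning local dependence in ordered data. *Journal of Machine Learning Research 18*(42), 1–60.

Zhan, W. and M. Katzfuss (2026). Tensor covariance estimation via Kronecker-structured sparse inverse Cholesky. arXiv:2608.14887.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *The Annals of Statistics 42*, 532–562.
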